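# The Exact Range of the Representation and Classification Theorems of Data Envelopment Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Charnes, Cooper and Thrall classified decision making units (DMUs) by their sets of optimizing multipliers. They represented each scale efficient DMU, and its multiplier set, by means of extreme efficient DMUs. All nonnegative multipliers were admitted. We determine the multiplier restrictions under which this structure survives in the ratio model.

The admissible set may be nonconvex and may link inputs with outputs. We assume only that it is invariant under separate rescaling of input and output multipliers and is the closure of its interior. Apart from one clause, the representation and classification theorems hold for all data, zeros included, if and only if the set is convex whenever one output and one input are taken as numeraires. This covers every pair of closed convex input and output cones with interior points, and also some linked restrictions.

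The remaining clause is the maximal positivity of the slack. For it we give a further condition which is sufficient and, for a DMU with positive data, necessary. The representations use at most one more DMU than the codimension of the multiplier set.

**Keywords:** assurance regions, cone ratio model, extreme efficiency, ratio convexity, representation theorems, virtual multipliers.

## 1. BACKGROUND AND INTRODUCTION

In the ratio form of Data Envelopment Analysis (DEA), a unit with $s$ outputs $y_j$ and $m$ inputs $x_j$ is judged by

$$h_j(w)=\frac{u\cdot y_j}{v\cdot x_j},\qquad w=(u,v).$$

Its multiplier set $W_j$ consists of the $w$ for which no other unit has a larger ratio. Charnes, Cooper and Thrall [3], cited as CCT, used these sets to divide the DMUs into six classes $E,E',F,NE,NE',NF$.

Their Theorems 4 and 5 express a scale efficient $\mathrm{DMU}_o$, and the set $W_o$, through the extreme efficient DMUs whose multiplier sets contain $W_o$. Their Theorems 6–8 give equivalent primal and dual descriptions of $E$, $E'$ and $F$. Thrall [15] developed the theory of slacks and faces further. A related dimension criterion appears in multiobjective optimization; see [1].

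In applications the multipliers are usually restricted. The cone ratio model of Charnes, Cooper, Wei and Huang [4] confines $u$ and $v$ to separate convex cones. When these are polyhedral, a change of variables returns to the unrestricted model [2]. The assurance regions of Thompson et al. [14] may also link $u$ with $v$.

Appending linked constraints to the usual linear program need not maximize relative efficiency, as is known from Podinovski [10] and Khalili et al. [6]. We therefore keep the definition of CCT and compare ratios over the admissible multipliers. The question is which admissible sets preserve the CCT theorems.

**Example.** Impose $u_1\le v_1$ and $v_2\le u_2$. Rescaling $u$ and $v$ separately does not change the ranking of the ratios, so this amounts to

$$u_1v_2\le u_2v_1. \tag{1}$$

Take the following data.

| | DMU 1 | DMU 2 | DMU 3 |
|---|---|---|---|
| outputs | (1, 4) | (2, 8) | (2, 4) |
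| inputs | (3, 2) | (4, 5) | (4, 2) |

Scale $w$ so that $h_3=1$. Then $h_1\le1$ and $h_2\le1$ read $v_1\le u_1$ and $4u_2\le3v_2$. Multiplying these and using (1) gives $u_1v_2=0$.

Hence $W_3$ consists of the rescalings of $(0,1;0,1)$ and $(1,0;1,0)$. The ratios at these multipliers are $(2,\frac85,2)$ and $(\frac13,\frac12,\frac12)$. So $\mathrm{DMU}_3$ is scale efficient but not extreme. Yet neither $W_1$ nor $W_2$ contains $W_3$, and every combination of the first two DMUs is worse than $\mathrm{DMU}_3$ at one of the two multipliers. The representation theorems fail.

If $u_1\le v_1$ is replaced by the similar constraint $u_1+v_1\le v_2$, no such example exists, whatever the data. The property that separates the two cases will be called *ratio convexity*.

Theorems 3–5 prove the representation and classification theorems under ratio convexity. Theorem 6 shows that the condition is necessary. Theorem 7 treats the maximal positivity of the slack. Sections 8 and 9 deal with scale inefficient DMUs and with what remains true without convexity. To our knowledge the exact range of the CCT theorems has not been determined before.

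Several ingredients come from elsewhere. Convexity in a family of charts indexed by a second variable is the $c$-convexity of Ma, Trudinger and Wang [7], here for the cost $-\log(u\cdot y/v\cdot x)$. The converse uses Motzkin's nearest point theorem [8], and the bounds on the number of DMUs use Carathéodory's theorem. Maximal positivity is a form of the strict complementarity of Goldman and Tucker [5], which is known to fail for nonpolyhedral cones [9], [16].

## 2. DATA DOMAINS AND MULTIPLIER RESTRICTIONS

Put $d=s+m$ and assume $d\ge3$. A vector is *semipositive* if it is nonnegative and nonzero. A *data domain* is a finite list of columns $P_j=(y_j,-x_j)$ with $y_j$ and $x_j$ semipositive. As in CCT, it is assumed to be reduced: no two columns are proportional. We have $w\cdot P_j=u\cdot y_j-v\cdot x_j$.

Let $W$ be the set of all $(u,v)$ with $u$ and $v$ semipositive. A *rescaling* of $(u,v)$ is a vector $(\alpha u,\beta v)$ with $\alpha,\beta>0$. A *restriction* is a nonempty set $Z\subset W$ such that

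- $Z$ contains the rescalings of its members;
- $Z$ is the closure in $W$ of its interior $Z^\circ$ in $\mathbb R^d$.

All members of $Z^\circ$ are positive. CCT treat $Z=W$.

For semipositive $y$ and $x$ define

$$A(y,x)=\{w\in\mathbb R^d: u\cdot y=v\cdot x=1\},\qquad Z(y,x)=Z\cap A(y,x).$$

We call $Z(y,x)$ a *slice*. Every $w$ with $u\cdot y>0$ and $v\cdot x>0$ has exactly one rescaling in $A(y,x)$, and it depends continuously on $w$. It follows that a slice is closed, that its interior in $A(y,x)$ is $Z^\circ\cap A(y,x)$, and that this interior is dense in it.

**Definition.** $Z$ is *ratio convex* if the $sm$ slices

$$Z(e_r,e_i)=\{w\in Z: u_r=v_i=1\}$$

are convex.

**Lemma 1.** *The following are equivalent:*

*(a) $Z$ is ratio convex;*

*(b) $Z(y,x)$ is convex for all positive $y,x$;*

*(c) $Z(y,x)$ is convex for all semipositive $y,x$.*

*Proof.* Let $(u,v)$ and $(u',v')$ be positive members of $Z$, and put $w(a,b)=(u+au',\,v+bv')$. Consider the open segment joining their rescalings in $A(y,x)$. Up to rescaling, it is the curve

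$$\Gamma_\rho=\{w(a,\rho a):a>0\},\qquad \rho=\rho(y,x)=\frac{u'\cdot y}{u\cdot y}\;\frac{v\cdot x}{v'\cdot x}.$$

A slice is the closure of its positive points. So $Z(y,x)$ is convex exactly when $\Gamma_{\rho(y,x)}\subset Z$ for every such pair. Since $\rho$ is continuous and $Z$ is closed in $W$, (b) implies (a). Clearly (c) implies (b).

Assume (a). Let $\rho_-$ and $\rho_+$ be the least and greatest of the numbers $\rho(e_r,e_i)$. Then $\Gamma_{\rho_-}$ and $\Gamma_{\rho_+}$ lie in $Z$, and $\rho_-\le\rho(y,x)\le\rho_+$ for all semipositive $y,x$.

For fixed $a$, the points $w(a,\rho_-a)$ and $w(a,\rho_+a)$ have the same output part. The segment between their rescalings in the convex set $Z(e_1,e_1)$ therefore contains a rescaling of each $w(a,b)$ with $\rho_-a\le b\le\rho_+a$. Hence $\Gamma_{\rho(y,x)}\subset Z$, which gives (c). ∎

## 3. VIRTUAL MULTIPLIERS AND CLASSES OF DMUs

Write $A_o=A(y_o,x_o)$ and $Z_o=Z(y_o,x_o)$. The affine space $A_o$ has dimension $d-2$, misses the origin, and spans $P_o^\perp$. Thus every affine function on $A_o$ has the form $w\mapsto w\cdot g$. Such a function is identically zero exactly when $g$ is a multiple of $P_o$.

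The *normalized multiplier set* of $\mathrm{DMU}_o$ is

$$M_o=\{w\in Z_o: w\cdot P_k\le0\text{ for all }k\}.$$

The *multiplier set* $W_o$ consists of the rescalings of its members. It is the multiplier set of CCT intersected with $Z$.

Let $RE$ be the set of DMUs with $W_o\neq\emptyset$, and let $N$ be its complement. We divide $RE$ as follows:

- $o\in E$ if $W_o$ has an interior point;
- $o\in E'$ if $o\notin E$ and $W_o$ meets $Z^\circ$;
- $o\in F$ otherwise.

For $Z=W$ these are the classes of CCT. For $o\in RE$ put

$$\kappa_o=d-2-\dim\operatorname{aff}M_o .$$

If $Z$ is ratio convex, then $M_o$ is convex and $\kappa_o=s+m-\dim W_o$.

To accommodate zero data we also use

$$\widehat W_j=\{w\in Z:(u\cdot y_j)(v\cdot x_k)\ge(u\cdot y_k)(v\cdot x_j)\text{ for all }k\}.$$

For positive data, $\widehat W_j=W_j$. A point $w\in M_o$ lies in $\widehat W_j$ exactly when $w\cdot P_j=0$. For $o\in RE$ define

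$$D(o)=\{j:W_o\subset\widehat W_j\}=\{j:w\cdot P_j=0\text{ on }M_o\},\qquad E(o)=D(o)\cap E.$$

A *composite* is a vector $p=(y,-x)=\sum_j\lambda_jP_j$ with $\lambda$ semipositive. It *envelops* $P_o$ if

$$(u\cdot y)(v\cdot x_o)\ge(u\cdot y_o)(v\cdot x)\quad\text{for all }w\in Z. \tag{2}$$

Thus the composite does at least as well as $\mathrm{DMU}_o$ for every admissible multiplier. By rescaling and density, (2) is equivalent to $w\cdot p\ge0$ on $Z_o$.

The affine function $\sigma_p(w)=w\cdot p$ on $A_o$ is the *slack* of $p$. We say that $p$ *has slack* if $\sigma_p\not\equiv0$, that is, if $p$ is not a multiple of $P_o$. Example 1 below shows that these are the usual notions in the usual models.

If $o\in RE$ and $p$ envelops $P_o$, then $0\le w\cdot p=\sum_j\lambda_j\,w\cdot P_j\le0$ on $M_o$. Consequently

$$\sigma_p=0\text{ on }M_o,\qquad\text{and}\qquad\lambda_j>0\text{ only for }j\in D(o). \tag{3}$$

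Finally, put $H(w)=\max_kh_k(w)$ for $w\in Z^\circ$.

**Lemma 2.** *For any restriction, the following are equivalent:*

*(a) $o\in E$;*

*(b) $h_o$ is the unique largest ratio at some point of $Z^\circ$;*

*(c) some $w\in M_o$ has $w\cdot P_k<0$ for all $k\ne o$.*

*Moreover, $H=\max_{j\in E}h_j$ on $Z^\circ$.*

*Proof.* For $j\ne k$, the polynomial $(u\cdot y_j)(v\cdot x_k)-(u\cdot y_k)(v\cdot x_j)$ is not identically zero on $A_j$, because the domain is reduced. Hence the points at which all ratios differ are dense in $Z^\circ$.

This shows that (a) implies (b). Rescaling gives (c) from (b). Under (c), the points of $Z^\circ\cap A_o$ near $w$ lie in $M_o$, which gives (a).

The last assertion holds wherever all ratios differ, and extends by continuity. ∎

## 4. SOME EXAMPLES

**Example 1: separate cones.** Let $U\subset\mathbb R^s_+$ and $V\subset\mathbb R^m_+$ be closed convex cones with interior points, and let $Z=(U\times V)\cap W$. Each slice is a product of convex sets, so $Z$ is ratio convex.

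Here $p=(y,-x)$ envelops $P_o$ exactly when

$$\inf\{u\cdot y:u\in U,\ u\cdot y_o=1\}\ \ge\ \beta:=\sup\{v\cdot x:v\in V,\ v\cdot x_o=1\}.$$

In that case $y-\beta y_o$ and $\beta x_o-x$ lie in the dual cones $U^*$ and $V^*$. After dividing $p$ by $\beta>0$ we obtain

$$P_o=\sum_j\lambda_jP_j-\sigma,\qquad\sigma\in U^*\times V^*,\qquad\sigma_p(w)=w\cdot\sigma. \tag{4}$$

Conversely, (4) implies envelopment. For $Z=W$ it is the primal relation of CCT with a nonnegative slack vector.

**Example 2: two linked restrictions.** Let $s=m=2$. The constraints $u_1+v_1\le v_2$ and $v_2\le u_2$ give, after rescaling,

$$Z=\{w\in W:u_2,v_2>0,\ u_1/u_2+v_1/v_2\le1\}.$$

In each of the four coordinate slices, each summand is either a variable or the reciprocal of a positive variable. So $Z$ is ratio convex, although it is not a product.

Restriction (1) is convex in three of the four slices. In the slice $u_2=v_1=1$ it becomes $u_1v_2\le1$, which is not convex.

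**Example 3: smooth linked restrictions.** Take a small closed Euclidean ball about a positive point of $A(e_1,e_1)$, and let $Z$ be the set of its rescalings. Near the center, passage to any of the $sm$ coordinate slices is a diffeomorphism.

In the new coordinates, the squared distance to the center still has a positive definite Hessian near the center. Its small sublevel sets are therefore convex (compare [11]). So $Z$ is ratio convex for a small enough radius. It is not a product when $s,m\ge2$.

## 5. THE PRINCIPAL THEOREMS

In Theorems 3–5, $Z$ is ratio convex, the data may contain zeros, and $o\in RE$.

**Theorem 3 (primal representation).** *There are a nonempty set $B\subset E(o)$ and numbers $\alpha_j>0$ such that*

$$p=\sum_{j\in B}\alpha_jP_j$$

*envelops $P_o$, and:*

*(i) if $o\in E\cup E'$, then $p=P_o$ and $|B|\le\kappa_o+1$;*

*(ii) if $o\in F$, then $p$ has slack and $|B|\le\kappa_o$.*

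**Theorem 4 (dual representation).** *Let $G_o$ be the set of rescalings of the smallest face of $Z_o$ containing $M_o$. For any $B$ as in Theorem 3,*

$$W_o=G_o\cap\bigcap_{j\in B}\widehat W_j .$$

**Theorem 5 (classification).**

*(i) The following are equivalent:*

- *(E1) $o\in E$;*
- *(E2) some $w\in M_o$ has $w\cdot P_j<0$ for all $j\ne o$;*
- *(E3) $D(o)=\{o\}$;*
- *(E4) every composite enveloping $P_o$ has $\lambda_j=0$ for $j\ne o$.*

*(ii) $o\in E'$ if and only if $D(o)\ne\{o\}$ and no composite enveloping $P_o$ has slack.*

*(iii) $o\in F$ if and only if some composite enveloping $P_o$ has slack.*

Even weak forms of these conclusions force ratio convexity.

**Theorem 6 (exact range).** *For a restriction $Z$ the following are equivalent. Statements (b)–(e) are understood to hold in every data domain.*

*(a) $Z$ is ratio convex.*

*(b) Every member of $RE$ is enveloped by a composite of members of $E$.*

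*(c) $E(o)\ne\emptyset$ for every $o\in RE$.*

*(d) If $o\in RE$ and $D(o)=\{o\}$, then $o\in E$.*

*(e) Every member of $F$ is enveloped by a composite that has slack.*

*If (a) fails, a single domain with positive data and $2(s+m)-3$ DMUs violates all of (b)–(e).*

CCT also assert that the slack can be chosen maximally positive. For $o\in RE$, let $K_o$ be the cone of affine functions on $A_o$ that are nonnegative on $Z_o$ and vanish on $M_o$. By (3), every slack lies in $K_o$. Call a slack *maximally positive* if it lies in the relative interior $\operatorname{ri}K_o$.

For a closed convex set $Y$ and $w\in Y$, put

$$C_Y(w)=\{z:w+tz\in Y\text{ for some }t>0\},\qquad T_Y(w)=\operatorname{cl}C_Y(w).$$

Say that $Y$ has *flat corners* if, at every $w\in Y$,

$$z\in T_Y(w)\ \text{ and }\ -z\notin T_Y(w)\quad\Longrightarrow\quad z\in C_Y(w). \tag{5}$$

Polyhedra have flat corners, because $C_Y(w)$ is closed. So do convex sets with interior points and smooth boundary. At a boundary point of such a set, $T_Y(w)$ is a half-space whose interior lies in $C_Y(w)$. A circular cylinder fails (5) on its rim.

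**Theorem 7 (maximal positivity).** *Let $Z$ be ratio convex and fix a column $P_o$.*

*(i) Suppose $Z_o$ has flat corners. Then, in every domain in which $o\in RE$, the composite of Theorem 3 can be chosen with maximally positive slack.*

*(ii) Suppose $y_o$ and $x_o$ are positive and $Z_o$ does not have flat corners. Then there is a domain with positive data in which $o\in F$ and no enveloping composite has maximally positive slack.*

Part (i) applies to every DMU for separate polyhedral cones, and also for the linked restrictions of Example 3.

To compare with CCT, take $Z=W$. By Farkas' lemma, $K_o$ consists of the functions $w\cdot\sigma$ with $\sigma\ge0$ supported on the coordinates that vanish throughout $M_o$. Its relative interior corresponds to the $\sigma$ that are positive on all those coordinates. The face in Theorem 4 is obtained by setting the same coordinates equal to zero.

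Thus Theorems 3, 4 and 7(i) contain Theorems 4 and 5 of CCT, with $E(o)$ replaced by the small set $B$. The convention needed for zero data is discussed in Section 9.

The bound $\kappa_o+1$ is attained for $Z=W$. For $1\le\kappa\le d-2$, take $\kappa+1$ linearly independent columns with positive data, all orthogonal to $(1,\dots,1)$, and adjoin their sum $P_o$. Then $o\in E'$ and $\kappa_o=\kappa$, and all the other columns are needed to represent $P_o$.

## 6. PROOFS OF THE PRINCIPAL THEOREMS (PART 1)

Throughout this section $Z$ is ratio convex, so all slices are convex by Lemma 1. We begin with two standard alternatives.

**Lemma 8.** *Let $Y$ be a convex set with nonempty interior in a finite dimensional affine space, and let $f_1,\dots,f_q$ be affine functions.*

*(a) If no interior point of $Y$ has all $f_j<0$, then $\sum\lambda_jf_j\ge0$ on $Y$ for some semipositive $\lambda$.*

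*(b) If no interior point of $Y$ has all $f_j\le0$, then $\lambda$ can be chosen so that also $\sum\lambda_jf_j\not\equiv0$.*

*Proof.* Part (a) is [12, Theorem 21.1] applied to the interior of $Y$.

For (b), let $\Pi=\{w:f_j(w)\le0\text{ for all }j\}$. If $\Pi$ is empty, Farkas' lemma gives a nonnegative combination identically equal to $1$. Otherwise some nonconstant affine function $\varphi$ is nonpositive on $\Pi$ and nonnegative on $Y$. The affine Farkas lemma [12, Theorem 22.3] gives $\sum\lambda_jf_j=\varphi+c$ with $\lambda\ge0$ and $c\ge0$. ∎

The next lemma deals with zeros in the data.

**Lemma 9.** *Suppose $p=(y,-x)$ envelops $P_k$. If $(u,v)\in Z$ and $u\cdot y_k>0$, then $u\cdot y>0$.*

*Proof.* Suppose $u\cdot y=0$. Let $Y=Z(y,\mathbf 1)$, where $\mathbf 1=(1,\dots,1)\in\mathbb R^m$. Choose $(u^\nu,v^\nu)\in Z^\circ$ tending to $(u,v)$, and let $\hat w^\nu$ be their rescalings in $Y$. Then $\delta_\nu=u^\nu\cdot y$ is positive and tends to $0$, and $\delta_\nu\hat w^\nu\to(u,0)$.

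Fix a positive point $w'=(u',v')\in Y$ and a number $t>0$. For large $\nu$, the point $(1-t\delta_\nu)w'+t\delta_\nu\hat w^\nu$ lies in $Y$. Since $Y$ is closed, $(u'+tu,v')\in Y$.

At this multiplier, (2) reads

$$v'\cdot x_k\ \ge\ (u'\cdot y_k+t\,u\cdot y_k)(v'\cdot x).$$

Since $v'\cdot x>0$, this is false for large $t$. ∎

**Lemma 10.**

*(a) Every DMU is enveloped by a composite of members of $E$.*

*(b) If $w\in Z$ and $w\cdot P_j\le0$ for all $j\in E$, then $w\cdot P_k\le0$ for all $k$.*

*(c) If $W_o$ meets $Z^\circ$, then no composite enveloping $P_o$ has slack. If $W_o$ does not meet $Z^\circ$, then some composite of members of $E$ envelops $P_o$ and has slack.*

*Proof.* (a) At an interior point $w$ of $Z_o$, Lemma 2 gives $1=h_o(w)\le\max_{j\in E}h_j(w)$. So the inequalities $w\cdot P_j<0$, $j\in E$, cannot all hold there. Apply Lemma 8(a).

(b) There is nothing to prove if $u\cdot y_k=0$. Otherwise let $p=(y,-x)$ be a composite of members of $E$ enveloping $P_k$. The hypothesis gives $u\cdot y\le v\cdot x$, and Lemma 9 gives $u\cdot y>0$. By (2),

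$$(u\cdot y)(v\cdot x_k)\ge(u\cdot y_k)(v\cdot x)\ge(u\cdot y_k)(u\cdot y).$$

Hence $w\cdot P_k\le0$.

(c) In the first case, (3) shows that the slack vanishes at an interior point of $Z_o$. Being affine and nonnegative on $Z_o$, it vanishes identically.

In the second case, (b) shows that no interior point of $Z_o$ satisfies $w\cdot P_j\le0$ for all $j\in E$. Apply Lemma 8(b). ∎

**Proof of Theorem 3.** Let $o\in E\cup E'$. By Lemma 10(a) and (c), some composite of members of $E$ is a multiple of $P_o$. The multiple is positive, so we may take it to be $1$.

By (3), the columns used belong to $E(o)$ and lie in $M_o^\perp$. This subspace has dimension $d-(\dim M_o+1)=\kappa_o+1$. Carathéodory's theorem for cones gives (i).

Let $o\in F$. Lemma 10(c) and (3) give an enveloping composite of members of $E(o)$ with slack $\sigma_p\not\equiv0$. The functions $w\cdot P_j$, $j\in E(o)$, belong to the space of affine functions on $A_o$ that vanish on $M_o$. This space has dimension $\kappa_o$.

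Hence $\sigma_p$ is a positive combination of at most $\kappa_o$ of these functions. The corresponding composite has the same slack, so it envelops $P_o$. ∎

**Proof of Theorem 4.** The left side is contained in the right because $B\subset D(o)$.

Conversely, let $w$ belong to the right side, and rescale it into the smallest face of $Z_o$ containing $M_o$. Write $p=(y,-x)$. The zeros of $\sigma_p$ in $Z_o$ form a face containing $M_o$. So $\sigma_p(w)=0$, that is, $u\cdot y=v\cdot x$. By Lemma 9 this common value is positive.

Multiply the inequalities defining $\widehat W_j$ by $\alpha_j$ and sum over $B$. We obtain

$$(u\cdot y)(v\cdot x_k)\ge(u\cdot y_k)(v\cdot x)\quad\text{for all }k.$$

Cancellation gives $w\cdot P_k\le0$ for all $k$, so $w\in M_o$. ∎

**Proof of Theorem 5.** Lemma 2 shows that (E1) and (E2) are equivalent. Clearly (E2) implies (E3), and (E3) implies (E4) by (3). If $o\notin E$, Lemma 10(a) contradicts (E4). This proves (i).

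Part (iii) is Lemma 10(c). Part (ii) follows from (i) and (iii). ∎

## 7. PROOFS OF THE PRINCIPAL THEOREMS (PART 2)

We use Motzkin's theorem [8]; see also [13, Section 1.2]. It states that if a nonempty closed subset of a Euclidean space is not convex, then some point has two distinct nearest points in it.

**Proof of Theorem 6.** Theorems 3 and 5 show that (a) implies (b)–(e).

Suppose (a) fails. By Lemma 1 there are positive $y_o,x_o$ for which $Z_o$ is not convex. Motzkin's theorem, applied in $A_o$, gives an open ball $O\subset A_o$ that misses $Z_o$ and has two distinct points $a,b\in Z_o$ on its boundary. Neither point is interior to $Z_o$.

We first construct a thin polytope joining $a$ to $b$ through $O$. Put $L=|b-a|$ and $e=(b-a)/L$. In the direction space of $A_o$, choose a simplicial cone

$$K=\{z:f_i(z)\ge0,\ i=1,\dots,d-2\},$$

where the linear forms $f_i$ are independent and $f_i(e)>0$. Take $K$ so narrow that every unit vector $g\in K$ satisfies

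$$g\cdot e\ge\tfrac34,\qquad a+tg\in O\ \text{ and }\ b-tg\in O\quad\text{for }0<t\le\tfrac23L. \tag{6}$$

This is possible because $a+\frac23Le$ and $b-\frac23Le$ lie in the open convex set $O$, while $a$ and $b$ lie in its closure.

Let $w\in(a+K)\cap(b-K)$ be different from $a$ and $b$. Write $w=a+tg=b-t'g'$ with unit vectors $g,g'\in K$ and $t,t'>0$. Then

$$L=t\,g\cdot e+t'\,g'\cdot e\ge\tfrac34(t+t').$$

So one of $t,t'$ is at most $\frac23L$, and (6) gives $w\in O$. Therefore

$$Z_o\cap(a+K)\cap(b-K)=\{a,b\}. \tag{7}$$

We now realize this polytope by data. Write the $2(d-2)$ affine functions $f_i(w-a)$ and $f_i(b-w)$ on $A_o$ as $w\cdot g_j$. Form the domain consisting of $P_o$ and the columns

$$P_j=P_o-\varepsilon g_j.$$

For small $\varepsilon>0$ its data are positive. It is reduced, because the affine functions are nonzero and pairwise nonproportional.

On $A_o$ we have $w\cdot P_j=-\varepsilon\,w\cdot g_j$. Hence (7) says that $M_o=\{a,b\}$, and so $o\in F$.

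Each of the affine functions is positive at one of $a,b$. It follows that $D(o)=\{o\}$ and $E(o)=\emptyset$, so (c) and (d) fail. By (3), an enveloping composite can use only the column $P_o$. So (b) and (e) fail as well. ∎

**Proof of Theorem 7.** (i) If $o\in E\cup E'$, then $K_o=\{0\}$ and there is nothing to prove. Let $o\in F$ and choose $w^0\in\operatorname{ri}M_o$.

Let $C$ and $T$ be the cones $C_{Z_o}(w^0)$ and $T_{Z_o}(w^0)$ in the direction space of $A_o$. An affine function that is nonnegative on $M_o$ and vanishes at $w^0$ vanishes on all of $M_o$. Therefore

$$E(o)=\{j\in E:w^0\cdot P_j=0\},$$

and taking linear parts identifies $K_o$ with the dual cone $T^*$.

Let $\Lambda$ be the polyhedral cone generated by the forms $z\mapsto z\cdot P_j$, $j\in E(o)$. Suppose that $\Lambda$ misses $\operatorname{ri}T^*$.

A polyhedron that misses the relative interior of a convex set can be separated from that set by a hyperplane not containing the set [12, Theorem 20.2]. Here both sets are cones, so the hyperplane passes through the origin. We obtain $z$ with

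$$z\cdot P_j\le0\quad(j\in E(o)),\qquad z\in T,\qquad-z\notin T.$$

By (5), $z\in C$. For small $t>0$, the point $w^0+tz$ thus lies in $Z_o$ and satisfies the constraints of all members of $E$. By Lemma 10(b) it lies in $M_o$. Since $w^0\in\operatorname{ri}M_o$, it follows that $-z\in C\subset T$, a contradiction.

Hence some nonnegative combination of the functions $w\cdot P_j$, $j\in E(o)$, lies in $\operatorname{ri}K_o$. The cone $K_o$ is pointed because $Z_o$ has interior points, and it is nonzero by Lemma 10(c). So this combination is nonzero and is the slack of an enveloping composite. The reduction in the proof of Theorem 3 leaves the slack unchanged.

(ii) Choose $w^0\in Z_o$ and $z$ violating (5), and define $C$ and $T$ as above. Neither $z$ nor $-z$ lies in $C$, so the line $w^0+\mathbb Rz$ meets $Z_o$ only at $w^0$.

Choose linearly independent affine functions $w\cdot g_1,\dots,w\cdot g_{d-3}$ on $A_o$ whose common zero set is this line. For small $\varepsilon>0$, the columns $P_o$ and $P_o\pm\varepsilon g_i$ form a reduced domain with positive data. In it $M_o=\{w^0\}$, so $o\in F$.

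Every slack is a linear combination of the chosen functions, and hence is constant in the direction $z$. On the other hand, every member of $T^*$ is nonnegative at $z$. Some member is positive there, because $-z\notin T$. So every member of $\operatorname{ri}T^*$ is positive at $z$, and no slack is maximally positive. ∎

## 8. THE SCALE INEFFICIENT DMUs

For $o\in N$ define

$$\theta_o=\sup_{w\in Z^\circ}\frac{h_o(w)}{H(w)}\in(0,1],\qquad P_o'=(y_o,-\theta_ox_o).$$

Following CCT, adjoin $P_o'$ to the domain. If it is proportional to an existing column, identify it with that column instead.

Assign $o$ to $NE$ or $NE'$ if the resulting unit lies in $E$ or $E'$, respectively, and to $NF$ otherwise. This definition does not require the supremum to be attained.

**Theorem 11.** *Let $Z$ be ratio convex and $o\in N$. Then $\theta_o$ is the least $\theta>0$ for which a composite of members of $E$ envelops $(y_o,-\theta x_o)$. Moreover:*

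*(i) $o\in NE$ if and only if $P_o'$ is proportional to a member of $E$;*

*(ii) $o\in NF$ if and only if some composite of members of $E$ envelops $P_o'$ and has slack.*

*Proof.* If a composite $(y,-x)$ envelops $(y_o,-\theta x_o)$, then on $Z^\circ$

$$\frac{h_o}{\theta}\le\frac{u\cdot y}{v\cdot x}\le H.$$

Hence $\theta\ge\theta_o$.

The ratio of $P_o'$ never exceeds $H$ on $Z^\circ$. By Lemma 2, a newly adjoined column $P_o'$ is therefore not extreme. The old members of $E$ remain extreme, since their multiplier sets still contain the same positive vectors. Thus $E$ is unchanged, which proves (i).

Now apply Lemma 10 to $P_o'$ in the resulting domain. Part (a) shows that $\theta=\theta_o$ is feasible, and part (c) gives (ii). ∎

## 9. ARBITRARY RESTRICTIONS AND ZERO DATA

The counterexamples of Theorem 6 lie in $F$. For members of $E\cup E'$, the representations need no convexity.

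**Corollary 12.** *Let $Z$ be any restriction and let $o\in E\cup E'$. There are $B\subset E(o)$, with $|B|\le\kappa_o+1$, and numbers $\alpha_j>0$ such that*

$$P_o=\sum_{j\in B}\alpha_jP_j,\qquad W_o=\Big\{w\in\bigcap_{j\in B}\widehat W_j:\ u\cdot y_o>0,\ v\cdot x_o>0\Big\}.$$

*Proof.* Choose $w^0\in M_o\cap Z^\circ$. The rescalings of a small box in $A(e_1,e_1)$ give a restriction $Z'\subset Z$ of the kind in Example 1, with $w^0$ in its interior.

Consider the polyhedron $\{w\in A_o:w\cdot P_k\le0\text{ for all }k\}$. The normalized multiplier sets of $\mathrm{DMU}_o$ for $Z'$ and for $Z$ both lie in it, and both contain a neighborhood of $w^0$ in it. Hence $\kappa_o$ is the same for the two restrictions.

Theorem 3(i), applied to $Z'$, gives the first formula and the bound on $|B|$. A DMU that is extreme for $Z'$ is extreme for $Z$, and (3) gives $B\subset D(o)$.

The second formula follows as in the proof of Theorem 4. Here $p=P_o$, so $u\cdot y=v\cdot x=1$ on $Z_o$ and Lemma 9 is not needed. ∎

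The use of $\widehat W_j$ amounts to counting a ratio $0/0$ as a tie. Some such convention is needed even for $Z=W$.

To see this, let $\mathrm{DMU}_1$ have $y=x=(1,0)$, let $\mathrm{DMU}_2$ have $y=x=(0,1)$, and let $\mathrm{DMU}_3$ be their sum. Then $W_3$ contains $(1,0;1,0)$, at which $h_2=0/0$. It also contains $(0,1;0,1)$, at which $h_1=0/0$. If such multipliers were excluded from the sets being compared, $E(3)$ would be empty. With $\widehat W_j$ we obtain $E(3)=\{1,2\}$, as the representation requires.

## 10. CONCLUDING REMARKS

For the restrictions of Section 2, the range of the CCT structure is decided by $sm$ convexity tests that do not involve the data. If all are passed, the representation and classification theorems hold for every data domain. If one fails, they break down on a domain with positive data and $2(s+m)-3$ DMUs. Maximal positivity of the slack is governed separately by the corners of the slice belonging to the DMU being evaluated.

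These results concern the ratio model with one restriction common to all DMUs. They make no claim about restrictions that vary with the evaluated DMU, or about the different model obtained by appending linked constraints to the linear program.

## REFERENCES

[1] O. Bachtler, Folklore in multi-objective optimisation, arXiv:2601.15499 (2026).

[2] A. Charnes, W. W. Cooper, Z. M. Huang and D. B. Sun, Polyhedral cone-ratio DEA models with an illustrative application to large commercial banks, *Journal of Econometrics* 46 (1990), 73–91.

[3] A. Charnes, W. W. Cooper and R. M. Thrall, *A Structure for Classifying and Characterizing Efficiencies and Inefficiencies in Data Envelopment Analysis*, Center for Cybernetic Studies, University of Texas at Austin, 1986. Journal version: *Journal of Productivity Analysis* 2 (1991), 197–237. Theorem numbers refer to the report.

[4] A. Charnes, W. W. Cooper, Q. L. Wei and Z. M. Huang, Cone ratio data envelopment analysis and multi-objective programming, *International Journal of Systems Science* 20 (1989), 1099–1118.

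[5] A. J. Goldman and A. W. Tucker, Theory of linear programming, in *Linear Inequalities and Related Systems*, Princeton University Press, 1956, 53–97.

[6] M. Khalili, A. S. Camanho, M. C. A. S. Portela and M. R. Alirezaee, The measurement of relative efficiency using data envelopment analysis with assurance regions that link inputs and outputs, *European Journal of Operational Research* 203 (2010), 761–770.

[7] X.-N. Ma, N. S. Trudinger and X.-J. Wang, Regularity of potential functions of the optimal transportation problem, *Archive for Rational Mechanics and Analysis* 177 (2005), 151–183.

[8] T. Motzkin, Sur quelques propriétés caractéristiques des ensembles convexes, *Atti della Reale Accademia Nazionale dei Lincei, Rendiconti* 21 (1935), 562–567.

[9] J. Peña and V. Roshchina, A complementarity partition theorem for multifold conic systems, arXiv:1108.0760 (2011).

[10] V. V. Podinovski, DEA models for the explicit maximisation of relative efficiency, *European Journal of Operational Research* 131 (2001), 572–586.

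[11] B. T. Polyak, Convexity of nonlinear image of a small ball with applications to optimization, *Set-Valued Analysis* 9 (2001), 159–168.

[12] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[13] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed., Cambridge University Press, 2014.

[14] R. G. Thompson, L. N. Langemeier, C.-T. Lee, E. Lee and R. M. Thrall, The role of multiplier bounds in efficiency analysis with application to Kansas farming, *Journal of Econometrics* 46 (1990), 93–108.

[15] R. M. Thrall, Duality, classification and slacks in DEA, *Annals of Operations Research* 66 (1996), 109–138.

[16] L. Tunçel and H. Wolkowicz, Strong duality and minimal representations for cone optimization, *Computational Optimization and Applications* 53 (2012), 619–648.
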